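\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Queueing Analysis of a Cell With User Mobility and Adaptive Modulation and Coding: Exact Asymptotics in Underload and a Complexity Threshold at Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under adaptive modulation and coding (AMC), the bandwidth needed by a streaming connection changes as its user moves, so connections can be dropped as well as blocked. Without mobility, a cell of capacity $K$ is solved at every load by the Kaufman--Roberts recursion. This paper asks how far such a solution survives Markovian mobility. For fixed zones, fixed mobility rates, and a fixed normalized load $\rho<1$, formulas for the blocking and dropping rates are derived whose relative error vanishes as $K\to\infty$. Next, cells are considered whose number of zones and rates are polynomially bounded in $K$ and whose connections use at most $2\sqrt K$ units each. If $\rho\le 1-K^{-1/5}$, a randomized polynomial-time algorithm finds the total loss rate with vanishing relative error. If loads up to $1+K^{-1/5}$ are allowed, it is PSPACE-complete to tell a total loss rate of at most 1\% from one of at least 25\%. The same hardness holds for the concentric-zone model of unicast IPTV, with arbitrarily many zones, zone-dependent rates, and parameters written in binary. Unless $\mathrm{PSPACE}=\mathrm{P}^{\#\mathrm P}$, no efficiently computable state weights give the blocking rate of all such concentric cells to within $0.1$.
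\end{abstract}

\begin{IEEEkeywords}
Adaptive modulation and coding (AMC), blocking rate, computational complexity, dropping rate, Erlang loss system, unicast IPTV, user mobility.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{U}{nicast} video services such as IPTV hold radio resources for minutes at a time. To dimension a cell for them, an operator must know how often a request is refused and how often a running session is cut.

With AMC, a user with a poor channel needs more time-frequency resources than a user with a good one. If users stand still, the cell is a multirate Erlang link. Its stationary distribution has product form, and with $M$ classes and capacity $K$ its blocking rates are found in $O(MK)$ operations \cite{Kaufman,Roberts}. Their exact asymptotics were derived in \cite{GLM}. If users move, a connection may need more resources than are free, and dropping it generally destroys the product form.

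Several works have addressed this difficulty. The paper \cite{BM} treated congestion protocols under which the product form is preserved. The work \cite{SS} solved the limits of very slow and very fast users, and \cite{BK} evaluated the effect of user speed on the blocking and cutting of streaming calls. Li \cite{Li} formulated the model of a cell with concentric AMC zones, observed that no closed-form solution was known, and proposed approximate state weights with a factor fitted to simulations. That work, which is the starting point here, leaves open whether a formula with guaranteed accuracy exists.

Related systems can have complicated dynamics. Mean-field networks of many cells can be bistable \cite{AFRT}, and a deterministic model of jobs with growing memory requirements has limit cycles \cite{Ao}. As to complexity, exact evaluation of product-form loss networks with many links is \#P-hard \cite{LMK}, optimal control of queueing networks is EXP-complete \cite{PT}, and exact questions on the stationary probabilities of constrained random walks are undecidable \cite{Gamarnik}. These hardness results use many links, a controller, or freely designed boundary behavior. The present system has one link, Poisson arrivals, independently moving users, and no control.

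In this work, the cell is compared with the same cell given infinite capacity, whose users form a Poisson population \cite{MW}. Below critical load, losses come in short and isolated bursts. These are analyzed by exponential tilting \cite{BR}, a free-capacity chain in the spirit of \cite{HK}, and sampling ideas from \cite{KLM,FFG}. Slightly above critical load, the population remembers when earlier bursts occurred, because each burst removes the users who were moving to costlier zones at that time. This memory is used to build a system of Boolean delay equations \cite{DG}. The main difficulty is that the system must start from an arbitrary state and then keep time for exponentially long.

The contributions are the following. Firstly, asymptotically exact blocking and dropping rates are obtained for any fixed Markovian mobility model at any fixed load below one (Theorem~\ref{thm:formula}). Secondly, for polynomially bounded cells with connections of size $O(\sqrt K)$, the critical load is shown to be a computational threshold: the total loss rate can be estimated in polynomial time just below it (Theorem~\ref{thm:easy}) and is PSPACE-hard to estimate even roughly just above it (Theorem~\ref{thm:hard}). Finally, hardness is proved for the model of \cite{Li} itself with binary parameters. Under a standard complexity assumption, this rules out a uniformly accurate formula of the kind sought there (Corollary~\ref{cor}).

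Section II defines the model. Section III proves the three theorems. Section IV works out a closed form for two zones and proves the corollary, and Section V concludes.

\section{System Model}
A cell has $K$ units of bandwidth and $M$ zones. A connection in Zone $i$ uses $c_i$ units, called its cost. Both $K$ and the $c_i$ are positive integers. Requests arrive in Zone $i$ as a Poisson process of rate $\lambda_i\ge0$, and $\lambda=\sum_i\lambda_i>0$. A user in Zone $i$ moves to Zone $j\ne i$ at rate $v_{ij}\ge0$, and exits, by ending the session or by handover, at rate $\mu_i\ge\mu>0$.

The state is $\vec s=(n_1,\dots,n_M)$, the bandwidth usage is $Y=\sum_i n_ic_i$, and the free bandwidth is $F=K-Y$. A request in Zone $i$ is blocked if $c_i>F$. A user moving from $i$ to $j$ is dropped if $c_j-c_i>F$. Either event is called a \emph{loss}. The long-run fractions of all requests that are blocked and dropped are $P_b$ and $P_d$. Note that $P_d$ is counted per request.

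Two families of cells are used.
\begin{itemize}
\item A cell is \emph{concentric} if $c_1>\dots>c_M$, $v_{ij}=0$ for $|i-j|>1$, and $\mu_i=\mu$ for $i\ge2$. This is the model of \cite{Li}. Its parameters are rational and written in binary.
\item A cell is \emph{$d$-bounded} if $M\le K^d$, every rate is a ratio of integers not exceeding $K^d$, and all $c_i\le2\sqrt K$. Here $K$ is written in unary, so polynomial time means time polynomial in $K$.
\end{itemize}

Give every request its entire trajectory, whether or not it is lost. These trajectories form a Poisson population, called the \emph{free system}, and the users in the cell are a subset of it. In the stationary free system the occupancies $n_i^\infty$ are independent Poisson variables, whose means solve
\begin{equation}
a_j\Big(\mu_j+\sum_i v_{ji}\Big)=\lambda_j+\sum_i a_iv_{ij}.\label{eq:traffic}
\end{equation}
Zones with $a_i=0$ are discarded. Put $Y^\infty=\sum_i n_i^\infty c_i$. The normalized load is $\rho=\sum_i a_ic_i/K$.

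Three standard facts are used. The Mecke formula \cite{LP} states that a Poisson population $\Phi$ with intensity $m$ satisfies $E\sum_{u\in\Phi}g(u,\Phi\setminus u)=\int Eg(u,\Phi)\,m(du)$ for $g\ge0$. Bernstein's inequality states that a sum $X$ of terms in $[0,c]$ over a Poisson population satisfies
\begin{equation}
\Pr\{X>EX+y\}\le\exp\Big(-\frac{y^2}{2c(EX+y)}\Big).\label{eq:bern}
\end{equation}
Freedman's inequality \cite{vdG} states that a martingale started at $0$, with jumps bounded by $c$ and predictable variance at most $V$, leaves $[-y,y]$ with probability at most $2\exp(-y^2/(2V+2cy))$.

\section{Queueing Analysis With User Mobility}
\subsection{Asymptotically Exact Solutions for Scenario Below Critical Load}
Fix $M$, $c_i$, $\mu_i$, and $v_{ij}$, with $\gcd(c_1,\dots,c_M)=1$. Let $\lambda_i=K\bar\lambda_i$, so that $\lambda=K\bar\lambda$ and $a_i=K\bar a_i$. Assume $\rho<1$, and define $z>1$ and $x_i$ by
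\[
\sum_i\bar a_ic_iz^{c_i}=1,\qquad x_i=\bar a_iz^{c_i}.
\]
Let $\Pi$ be the following transition matrix on $\{0,1,2,\dots\}$. From state $f$, one event is chosen with probability proportional to its weight.
\begin{center}
\begin{tabular}{lll}
\hline
Event & Weight & Next state\\ \hline
Arrival in Zone $i$ & $\bar\lambda_i$ & $f-c_i$ if nonnegative, otherwise $f$\\
Exit from Zone $i$ & $x_i\mu_i$ & $f+c_i$\\
Move from $i$ to $j$ & $x_iv_{ij}$ & $f+c_i-c_j$ if nonnegative, otherwise $f+c_i$\\ \hline
\end{tabular}
\end{center}
Let $h_0$ be the row vector $h_0(f)=z^f$. Finally, put
\[
\Gamma=z^{-K}\exp\Big(K\sum_i(x_i-\bar a_i)\Big),\qquad q_K=\Gamma\Big(2\pi K\sum_ix_ic_i^2\Big)^{-1/2}.
\]

\begin{theorem}\label{thm:formula}
Under these assumptions, $h_0\Pi^t$ converges pointwise and geometrically fast to a positive vector $h$ that does not depend on $K$. As $K\to\infty$, $\Pr\{F=f\}\sim h(f)q_K$ for each fixed $f$, and
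\begin{equation}
\frac{P_b}{q_K}\to\sum_i\frac{\bar\lambda_i}{\bar\lambda}\sum_{f<c_i}h(f),\qquad
\frac{P_d}{q_K}\to\sum_{i,j}\frac{x_iv_{ij}}{\bar\lambda}\sum_{f<c_j-c_i}h(f).\label{eq:main}
\end{equation}
Moreover, $E(Y)=\rho K-O(Kq_K)$.
\end{theorem}

\begin{IEEEproof}
The constants $C$ and $\gamma>0$ below do not depend on $K$, $f$, or $s$. Let $\widetilde\Pr$ make the $n_i^\infty$ independent Poisson variables with means $Kx_i$. Then $d\Pr/d\widetilde\Pr=\Gamma z^{K-Y^\infty}$. Under $\widetilde\Pr$, $Y^\infty$ is a sum of $K$ i.i.d.\ integer variables with mean one and span one. The local limit theorem therefore gives
\[
\Pr\{Y^\infty=K-f\}\sim z^fq_K,\qquad \Pr\{Y^\infty\ge K-f\}\le Cz^fq_K .
\]
Since $Y\le Y^\infty$, the ratio $\Pr\{F=f\}/q_K$ is bounded for each $f$. Let $h$ be any pointwise subsequential limit of these ratios.

First, $h$ is shown to be invariant. Let $\mathcal E$ be the event that $Y^\infty>K+\sqrt K$ or that $|n_i^\infty-Kx_i|>K^{2/3}$ for some $i$. The change of measure and Poisson tail bounds give $\Pr\{\mathcal E,\ Y^\infty\ge K-f\}=o(q_K)$. On $\{F=f\}\setminus\mathcal E$, one has $0\le n_i^\infty-n_i\le\sqrt K+f$. As $n_i\le K$ always,
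\begin{equation}
E[n_i/K;\,F=f]=x_i\Pr\{F=f\}+o(q_K).\label{eq:cond}
\end{equation}
The balance equation for the set $\{F=f\}$ involves finitely many levels. Dividing it by $Kq_K$ and using (\ref{eq:cond}) yields $h=h\Pi$.

Next, the growth of $h$ is determined. Put $c=\max_ic_i$. The events $\{F=f\}$ and $\{Y^\infty=K-f\}$ at time $0$ can differ only if $Y^\infty(0)\ge K-f$ and some user of the free system at time $0$ was lost at an earlier time $-s$. In the free system, the other users then occupy at least $K-c$ units at $-s$ and at least $K-f-c$ units at $0$. Arrivals and moves occur at rate $O(K)$, and a user stays for a further time $s$ with probability at most $e^{-\mu s}$. By the Mecke formula, with $X_s=Y^\infty(-s)+Y^\infty(0)$,
\begin{equation}
\big|\Pr\{F=f\}-\Pr\{Y^\infty=K-f\}\big|\le CK\int_0^\infty e^{-\mu s}\Pr\{X_s\ge2K-f-2c\}\,ds.\label{eq:ghost}
\end{equation}
Let $u$ and $u'$ be a user's costs at the two times, taken as zero if the user is absent. Then
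\[
z^{(u+u')/2}-1=\tfrac12(z^u-1)+\tfrac12(z^{u'}-1)-\tfrac12(z^{u/2}-z^{u'/2})^2 .
\]
The mean number of users with $u>0=u'$ is at least $(1-e^{-\mu s})\sum_ia_i$. The Poisson exponential formula thus gives $Ez^{X_s/2}\le\Gamma z^Ke^{-\gamma K\min(s,1)}$.

After tilting by $z^{X_s/2}$, the variable $X_s$ is a positive integer combination of at most $(M+1)^2$ independent Poisson variables, one of which has mean of order $K$. Its atoms are then at most $C/\sqrt K$. Undoing the tilt and summing a geometric series bounds the probability in the integral by $Cq_Kz^{f/2}e^{-\gamma K\min(s,1)}$. Hence (\ref{eq:ghost}) gives
\begin{equation}
|h(f)-z^f|\le Cz^{f/2}.\label{eq:growth}
\end{equation}

These two properties identify $h$. Let $\Delta$ be the step of $\Pi$ far from $0$, and let $\psi(y)=Ey^{-\Delta}$. Up to a positive factor,
\[
\psi(z)-1=\sum_j(z^{c_j}-1)\Big[\bar\lambda_j+\sum_i\bar a_iv_{ij}-\bar a_j\Big(\mu_j+\sum_iv_{ji}\Big)\Big],
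\]
which is zero by (\ref{eq:traffic}). Since $\psi(1)=1$ and $\psi$ is strictly convex in $\log y$, it follows that $\psi(z^{3/4})<1$. A loss only increases the next state, so $V(f)=z^{-3f/4}$ satisfies $\Pi V\le\psi(z^{3/4})V$. Thus $g\mapsto g\Pi$ is a strict contraction in the norm $\|g\|=\sum_f|g(f)|V(f)$. By (\ref{eq:growth}), $\|h-h_0\|<\infty$, so $h-h_0\Pi^t=(h-h_0)\Pi^t\to0$ geometrically. All subsequential limits therefore coincide.

By (\ref{eq:growth}), $h(f)>0$ for large $f$. Every state is reached from arbitrarily large states by repeated arrivals, so $h>0$ everywhere. Poisson arrivals see time averages, which gives the limit for $P_b$, and (\ref{eq:cond}) gives the limit for $P_d$. Losses occur at rate $O(Kq_K)$, and each removes at most $c/\mu$ of expected bandwidth-time. This gives $E(Y)$.
\end{IEEEproof}

\subsection{Polynomial-Time Solutions for Scenario Below Critical Load}
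Theorem~\ref{thm:formula} keeps the mobility model fixed. The next result allows it to grow with $K$ and allows the load to approach one.

\begin{theorem}\label{thm:easy}
Fix $d\ge1$. There is a randomized polynomial-time algorithm that, given a $d$-bounded cell with $\rho\le1-K^{-1/5}$, estimates both $P_b$ and $P_d$ to within $K^{-d}(P_b+P_d)$ with probability at least $3/4$.
\end{theorem}

\begin{IEEEproof}
Cells with bounded $K$ can be solved exactly, so let $K$ be large. An \emph{overflow} is an arrival or move of the free system after which $Y^\infty>K$. Every loss is an overflow. By the Mecke formula, overflows have rate
\begin{equation}
\omega=\sum_j\Big(\lambda_j+\sum_ia_iv_{ij}\Big)\Pr\{Y^\infty>K-c_j\},\label{eq:omega}
\end{equation}
which is computed by convolving $M$ distributions truncated at $K+1$. Let $p_b$ and $p_d$ be the probabilities that a typical overflow, in the Palm sense, is a blocking or a dropping in the cell. Then $\lambda P_b=\omega p_b$ and $\lambda P_d=\omega p_d$. It suffices to show that $p_b+p_d\ge K^{-O(1)}$ and that the outcome of a typical overflow can be sampled with superpolynomially small bias. Averaging polynomially many samples then proves the theorem.

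By (\ref{eq:bern}), $\omega\le K^{O(1)}\exp(-K^{1/10}/16)$. Considering $K$ users in one zone with $\lambda_j>0$ shows that $\omega\ge e^{-K^2}$. Put $T=K^{d+3}$, and call a user \emph{long} if its trajectory lasts longer than $T$. The expected number of long users meeting an interval of polynomial length, and of their moves, is at most $K^{O(1)}e^{-K^3}$. This is negligible even after division by $\omega$.

Let $X$ count the overflows in $[0,1]$. It is at most the number of all arrivals and moves in $[0,1]$, which has an exponential tail on a polynomial scale. Hence $E[X;X>X_0]\le\omega/2$ for some $X_0=K^{O(1)}$, and $\Pr\{X\ge1\}\ge\omega/(2X_0)$. If $X\ge1$ and no long user meets $[0,1]$, a loss occurs in $[-T,1]$, since otherwise the cell would equal the free system at the overflow. Therefore $(T+1)\lambda(P_b+P_d)\ge\omega/(3X_0)$, which is the required lower bound.

A typical overflow at time $0$ is sampled as follows. Choose an arrival or move in proportion to its term in (\ref{eq:omega}). Draw the occupancies of the other users conditionally on $Y^\infty>K-c_j$, using the convolution tables. Trace all present users back to time $-T$ or to their arrival. This uses the reversed chain, which goes from $j$ to $i$ at rate $a_iv_{ij}/a_j$ and stops at rate $\lambda_j/a_j$. By (\ref{eq:traffic}), its total rates are polynomial. The users that left during $[-T,0)$ form an independent, unconditioned Poisson population and are simulated directly. Polynomially many steps and bits of precision suffice.

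Apart from long users, nobody present at $0$ was present before $-T$. An overflow in $[-2T,-T]$ therefore has probability at most $\omega T$ plus a negligible term. Without such an overflow or a long user, the cell equals the free system at $-T$. Running the cell forward from that state then gives the correct outcome at time $0$.
\end{IEEEproof}

\subsection{Intractability for Scenario Above Critical Load}

\begin{theorem}\label{thm:hard}
Fix $0<\delta<1/4$. Given a cell for which either $P_b+P_d\le\delta$ or $P_b+P_d\ge1/4$, it is PSPACE-complete to decide which holds. This is true in each of the following families.
\begin{itemize}
\item[(A)] The $2$-bounded cells with three distinct costs, $v_{ij}=0$ for $|i-j|>1$, and $\rho\le1+K^{-1/5}$.
\item[(B)] The concentric cells with binary parameters and $\rho\le1+\delta$. Here the second alternative may be replaced by $P_b\ge1/4$.
\end{itemize}
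\end{theorem}

The stationary distribution is the unique solution of a linear system of exponential size with easily computed entries. Integer determinants can be computed in space polylogarithmic in the input size \cite{BCP}, so the problem lies in PSPACE. Hardness is proved in six steps. Throughout, $N$ is large and asymptotic notation refers to $N\to\infty$.

\subsubsection{A Boolean recurrence}
Fix a language in PSPACE and an input, whose \emph{answer} is $1$ if it belongs to the language and $0$ otherwise.

\begin{lemma}\label{lem:logic}
One can construct in polynomial time an integer $N$ and two $N$-periodic functions $p,p':\mathbb Z\to\{1,\dots,2N\}$ with the following property. If a bit sequence satisfies
\begin{equation}
b_j=\mathrm{NAND}(b_{j-p(j)},b_{j-p'(j)})\quad\text{for }j\ge j_0,\label{eq:nand}
\end{equation}
then $b_j$ equals the answer for every multiple $j$ of $N$ with $j\ge j_0+3^N$.
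\end{lemma}

\begin{IEEEproof}
Consider strings consisting of a configuration of the deciding machine, a counter whose range exceeds its running time, and an output bit. One round advances the machine and the counter. When the counter overflows, the round copies the machine's verdict to the output bit and restarts the machine. From any string, the output bit is correct forever after the second overflow. Implement one round by $N$ NAND gates, the last of which gives the output bit, and pad with unused gates as needed. Listing the gates of successive rounds gives (\ref{eq:nand}). Fewer than $2^N$ rounds are needed, and $N2^N\le3^N$.
\end{IEEEproof}

\subsubsection{Timing rules}
The bits will be stored in the spacing between loss-free periods of length about one. Put
\[
\eta=N^{-2},\qquad\theta=N^{-3},\qquad\epsilon=N^{-7}.
\]
A \emph{symbol} is a pair $\xi=(j,b)$, where $b$ is a bit and the index $j\in\{0,\dots,4N-1\}$ is taken modulo $4N$. Its \emph{code} is $\beta(j,b)=0.45+(2j+b)\eta$. A distance $x$ \emph{reads} $\xi$ if $|x-1-\beta(\xi)|\le\eta/4$.

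Consider sets $S$ of at most four positive multiples of $\theta/100$ whose pairwise distances lie in $[1.4,3N]$. The \emph{delay} of $S$ is $s_0=\min S$, and its \emph{first distance} is that between its two smallest elements. Such a set is a \emph{rule} in each of the following cases.
\begin{itemize}
\item[R1:] $S=\{\theta\}$ or $S=\{\beta(0,0)\}$.
\item[R2:] The first distance reads a symbol of index $j$, and $s_0=\beta(j+1,0)$.
\item[R3:] The first distance reads a symbol of index $j$, $s_0=\beta(j+1,1)$, and some distance reads $(j+1-p(j+1),0)$ or $(j+1-p'(j+1),0)$.
\item[R4:] $0.01\le s_0\le0.44$, and some distance reads a symbol $(j,1)$ with $N\mid j$.
\end{itemize}
There are at most $N^{16}$ rules, and all delays lie in $[\theta,0.46]$. Informally, rule $S$ is to overload the cell at time $t$ if all the intervals $[t-s-1,t-s]$, $s\in S$, were free of losses.

\subsubsection{Construction of the cell}
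Bandwidth is measured in a unit for which the capacity is $\kappa$. Let $c^*$ be the integer bound on the costs specified below, and put
\begin{gather*}
\nu=N^9,\quad r=100N^{30},\quad L=4N^{100},\quad \kappa=(Lc^*)^{20},\quad R=\nu\kappa,\\
H=\sqrt{L\kappa},\qquad Z=L\sqrt\kappa,\qquad B=\sqrt\kappa/L^3 .
\end{gather*}
Thus $Lc^*\le B\ll H\ll Z\ll\kappa$. A \emph{background zone} has cost $1$, arrival rate $\lambda_0=\nu(\kappa-H)$, exit rate $\nu$, and no moves. By itself, it leaves about $H$ units free.

Each rule $S$ has a \emph{road}, which is a row of $r(1+\max S)$ stages followed by a \emph{terminal zone}. Users arrive at the first stage, and each stage has nominal duration $1/r$. Count nominal time backward from the terminal zone. For each $s\in S$, the stages between times $s$ and $s+1$ form a \emph{test}.
\begin{itemize}
\item A stage outside the tests is a single zone, left forward at rate $r$.
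\item A test stage has a low zone followed by a high zone that costs one unit more. A user moves from low to high at rate $R$, back at rate $R^3-rR^2$, and from high to the next stage at rate $rR^2$.
\item The terminal zone has cost $u_S$, exit rate $\nu$, and no moves. All other road zones have exit rate $\mu\le\nu$.
\end{itemize}
The only moves that raise the cost will be those from low to high and those into a terminal zone.

Let $\pi_S$ be the probability that a free user reaches the terminal zone. It is a product of rational stage probabilities and is computable in polynomial time. The road has arrival rate $\lambda_S=\lceil4\nu H/(\pi_Su_S)\rceil$, so the mean free usage of its terminal zone lies in $[4H,5H]$.

If exits are ignored, the total times spent in the low and high zones of a stage are exponential with rates $r$ and $rR^2$. Call a user who reaches the terminal zone \emph{punctual} if each test begins and ends within $\epsilon/10$ of its nominal time, counted backward from that entry. By Chernoff's bound for sums of exponential variables, an unpunctual passage has probability at most $e^{-N^{14}}$. Also $\pi_S\ge\frac12e^{-\mu(3N+2)}$. Hence all but a fraction $e^{-N}$ of the entries are punctual.

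The two families differ as follows.

\emph{Family (A).} Take $\mu=1/N$ and $c^*=2$. Terminal zones cost $1$, high zones cost $1+1/\kappa$, and all other road zones cost $1/\kappa$. Add a \emph{monitor road} with arrival rate $N\nu\kappa$ and exit rate $\mu$. It consists of one test of $r\theta$ stages, followed by a zone of cost $1/\kappa$. Multiplying by $\kappa$ gives integer costs $1,\kappa,\kappa+1$ and $K=\kappa^2$.

\emph{Family (B).} Take $\mu=\nu$. Put the background zone at the center and lay the roads outward, one after another. A road starts at the cost $c_0$ of the zone preceding it. Its cost rises by one at each high zone and is otherwise constant, until the terminal cost
\[
u_S=(c_0+4r)L^52^{5\nu N}.
\]
Let $c^*$ be the last terminal cost. An outermost zone is added in step 6.

In both families $\log\kappa=O(N^{26})$, and in (A) $\kappa$ is polynomial in $N$. Background and terminal zones are called \emph{main} zones. The mean free usage of all other zones together is at most $B/2$. In (A), it is $O(N^2\nu)$. In (B), $\pi_S\ge2^{-5\nu N}$, so each road contributes at most $\lambda_S(c_0+4r)/\nu\le5H/L^5$. It follows that $\rho\le1+2L/\sqrt\kappa$, and that the cell in (A) belongs to the stated family.

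\subsubsection{The cell obeys the rules}
Put $\Theta=4^N$ and $\tau=1/(\nu L^5)$. The first \emph{trial} is the first loss after time $0$. Each further trial is the first loss more than $1/\nu$ after the preceding trial. A trial at time $\sigma$ is a \emph{jam} if at least $B$ background requests are blocked in $(\sigma,\sigma+\tau]$. Four kinds of times are distinguished.
\begin{itemize}
\item $u$ is \emph{clear} if $[u-1-\epsilon,u+\epsilon]$ contains no loss.
\item $u$ is \emph{open} if $[u-1+\epsilon,u-\epsilon]$ contains no jam.
\item $t$ is \emph{driven} if, for some rule $S$, all $t-s$ with $s\in S$ are clear.
\item $t$ is \emph{calm} if, for every rule $S$, some $t-s$ with $s\in S$ is not open.
\end{itemize}

\begin{lemma}\label{lem:prob}
Start the cell in any state at time $-2\kappa$. With probability $1-o(1)$, uniformly in that state, the following hold on $[1,\Theta]$.
\begin{itemize}
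\item[(a)] If a user's test in the free system lasts at most $2$ and contains $[\sigma,\sigma+\tau]$ for a jam $\sigma$, then that user is lost by time $\sigma+\tau$.
\item[(b)] If $t$ is calm, then no loss occurs at $t$ and $F(t)>H/2$.
\item[(c)] If $t$ is driven, then $[t-\epsilon,t]$ contains a jam and $F(t)<H/2$.
\item[(d)] Every interval of length $N^3$ contains a \emph{clean} interval, meaning one of length $20N$ in which every loss occurs at most $\epsilon$ after a jam.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The at most $\kappa^2$ initial users have left by time $-\kappa$ with probability $1-o(1)$. After that, the users in the cell are a subset of a stationary free system.

\emph{Usage bounds.} Call a user in a terminal zone \emph{irregular} if it is unpunctual or entered more than $\epsilon/10$ ago. Such users have mean usage at most $5N^{16}H(e^{-N}+e^{-\nu\epsilon/10})=o(H)$. Consider the following bounds on the free usages:
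\begin{equation}
\text{background}\le\kappa-0.9H,\quad\text{terminal}\le Z,\quad\text{irregular}\le0.1H,\quad\text{non-main}\le B.\label{eq:usage}
\end{equation}
By (\ref{eq:bern}), each fails at a given time with probability $e^{-\Omega(L)}$, even if its right side is lowered by $c^*$. These usages jump at mean rate $\kappa^{O(1)}$. By the Mecke formula, (\ref{eq:usage}) therefore holds throughout $[-\kappa,\Theta+1]$ with probability $1-o(1)$.

Let $D$ be $\kappa$ minus the usage of the main zones in the cell. Then $D-B\le F\le D$. In particular, $D\le2B$ at every loss.

\emph{Proof of (a).} Follow one user from the start of a test. Let $X$ count the background requests blocked since then. Put $W=2^X$ while the user is in a low zone, $W=2^X(1+1/R)$ in a high zone, and $W=0$ once the user has left the test for any reason.

A background request is blocked exactly when $F<1$, which is also when a move from low to high fails. In a low zone, the drift of $W$ is thus at most $(\lambda_0-R)W\le0$ if $F<1$, and at most $W$ if $F\ge1$. In a high zone it is at most $2^X(2\lambda_0-R^2)\le0$. Hence $e^{-t}W(t)$ is a supermartingale, and $W$ reaches $2^B$ within time $2$ with probability at most $e^22^{-B}$. The expected number of tests is $\kappa^{O(1)}\Theta$, so (a) follows.

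\emph{Proof of (b).} Let $t$ be calm. A punctual user due to enter a terminal zone in $[t-\epsilon/10,t]$ has a test containing $[\sigma,\sigma+\tau]$ for some jam $\sigma$. By (a), that user has been lost. Only irregular users are therefore in the terminal zones at, or just before, time $t$. By (\ref{eq:usage}), the free bandwidth is at least $0.8H-B>H/2>c^*$.

\emph{Most trials are jams.} Condition on the past at a trial $\sigma$ at which $D\le2B$ and the terminal usage is at most $Z$. Background exits are dominated by a Poisson process of rate $\nu\kappa=\lambda_0+\nu H$, independent of background arrivals. The main usage cannot exceed $\kappa$. The number of background requests blocked in $(\sigma,\sigma+t]$, for $t\le\tau$, is therefore at least
\[
G(t)-G'-2B .
\]
Here $G$ is a simple symmetric random walk with rate $\lambda_0$ in each direction. The variable $G'$ counts the extra exits at rate $\nu H$ and the bandwidth released by terminal users present at $\sigma$, both over time $\tau$. Its mean is at most $\nu\tau(H+Z)\le2B/L$.

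The trial is a jam if $\max_{t\le\tau}G(t)\ge4B$ and $G'\le B$. By the reflection principle and Markov's inequality, it fails to be one with probability $O(B/\sqrt{\lambda_0\tau})+2/L=O(N^{-50})$. The outcome is known before the next trial. A union bound of size $O(\nu\Theta)\,(N^{13}\cdot O(N^{-50}))^N=o(1)$ now shows that
\begin{equation}
\text{fewer than $N$ of any $N^{13}$ consecutive trials fail to be jams.}\label{eq:trials}
\end{equation}
An interval of length $N^3$ has at most $N^{12}+1$ trials, so it contains a stretch of length $N^2$ without a failure. Every loss occurs at most $1/\nu$ after a trial. This proves (d).

\emph{Proof of (c).} Consider the background arrivals, the bandwidth brought by punctual free entries on each road, and the bandwidth released from the main zones of the cell. The first two are multiples of Poisson processes, with mean rates $\lambda_0$ and at least $3\nu H$. The third has compensator $\nu\int(\kappa-D)\,dt$. Up to the first time the terminal usage exceeds $Z$, each has variance rate $O(\nu\kappa)$. By Freedman's inequality, each compensated process moves by more than $H/1000$ within a given unit interval with probability $e^{-\Omega(L/\nu)}$. This may therefore be excluded throughout $[-\kappa,\Theta+1]$. On every loss-free interval $(s,s']$, it follows that
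\begin{equation}
D(s')\le D(s)+\nu\int_s^{s'}(H-D)\,dt+(1+s'-s)\frac H{100}.\label{eq:flux}
\end{equation}
There are no losses while $D>2H$. By (\ref{eq:flux}), such an excursion cannot last from $-\kappa$ to $0$, and one that starts later stays below $2H+c^*+H/100$. Hence $D\le3H$ on $[0,\Theta]$.

Now let $t$ be driven by rule $S$. Every punctual user of $S$ due to enter the terminal zone in $[t-\epsilon/2,t]$ arrives and performs all tests during loss-free periods. Such a user is therefore still present. For loss-free $(s,s']\subset[t-\epsilon/2,t]$, these entries improve (\ref{eq:flux}) to
\[
0\le D(s')\le D(s)-2\nu H(s'-s)+H/50 .
\]
Thus $s'-s<2/\nu$. The interval $[t-\epsilon/2,t]$ then contains at least $\nu\epsilon/6-1\ge N$ trials, and by (\ref{eq:trials}) one is a jam. Taking $s$ to be the last loss up to $t$ gives $F(t)\le2B+H/50<H/2$.
\end{IEEEproof}

\subsubsection{The rules compute the recurrence}
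This step is deterministic.

\begin{lemma}\label{lem:det}
Suppose that (b)--(d) hold. Then $[\Theta/2,\Theta-2]$ is covered by consecutive cycles $[t_k,t_{k+1}]$ with lengths in $[1.44,1.46]$. If the answer is $0$, each cycle is calm outside at most four intervals of length $2\theta$. If the answer is $1$, all times in $[t_k+0.02,t_k+0.44]$ are driven.
\end{lemma}

\begin{IEEEproof}
For a jam $J$, let $J^*$ and $\ell^*$ be the last jam and the last loss up to $J+0.47$. No time in $[J+\epsilon,J^*+1-\epsilon]$ is open. Since all delays lie in $[\theta,0.46]$, all times in $[J+0.47,J^*+1+\theta-\epsilon]$ are calm. By (b),
\begin{equation}
(\ell^*,\,J^*+1+\theta-\epsilon]\ \text{contains no loss.}\label{eq:quiet}
\end{equation}

\emph{Construction of the cycles.} Take a clean interval in $[1,N^3+1]$. Its first two time units contain a loss, since otherwise a clear time and the rule $\{\theta\}$ would produce one by (c). So there is a jam $J$ near its start. Put $(J_1,\ell_1)=(J^*,\ell^*)$.

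Given $(J_k,\ell_k)$, put $t_k=J_k+1$ and $\phi_k=\ell_k-J_k$. Assume inductively that $\phi_k\le\theta/10$; this is verified below. By (\ref{eq:quiet}), all times in
\[
I_k=[t_k+\phi_k+2\epsilon,\ t_k+\theta-2\epsilon]
\]
are clear. The rule $\{\theta\}$ gives a jam $J$ at most $\epsilon$ before $\min I_k+\theta$. Define $(J_{k+1},\ell_{k+1})=(J^*,\ell^*)$ from this jam. After $J_1+\epsilon$, all open times then lie in the intervals
\[
O_k=[t_k-\epsilon,\ t_k+\theta+\phi_k+3\epsilon].
\]

Call a delay $s_0$ \emph{possible} in cycle $k$ if, for some $u\in O_k$, some rule $S$ with this delay has all $u+s_0-s$, $s\in S$, open. Call it \emph{certain} if, for every $u\in I_k$, some such rule has all these times clear. By (c), a certain delay satisfies
\begin{equation}
J_{k+1}\ge t_k+\theta-3\epsilon+s_0 .\label{eq:lower}
\end{equation}
The delay $\beta(0,0)=0.45$ is always certain. The loss time $\ell_{k+1}$ is not calm, so it lies in $O_k+s_0$ for a possible delay $s_0$. By (\ref{eq:lower}), this delay exceeds $0.44$. It is therefore a code $\beta(\xi_k)$, and
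\begin{equation}
t_k-\epsilon+\beta(\xi_k)\le\ell_{k+1}\le t_k+\theta+\phi_k+3\epsilon+\beta(\xi_k).\label{eq:upper}
\end{equation}
Codes are $\eta\gg\theta$ apart, so $\beta(\xi_k)$ is at least as large as every certain code. If $\phi_{k+1}\le\theta/10$, then $t_{k+1}-t_k$ is within $2\theta$ of $1+\beta(\xi_k)$.

\emph{Reading the past.} Suppose the distance between two open times after $J_1+\epsilon$ reads $\xi$. Then the times lie in consecutive intervals $O_i$ and $O_{i+1}$, and $\xi=\xi_i$. Conversely, any distance between a point of $I_i$ and a point of $I_{i+1}$ reads $\xi_i$. Each $I_i$ is longer than $\theta/2$, so it contains a point whose distance from a given $u\in I_k$ is a multiple of $\theta/100$.

Let $k\ge2$, and let $j$ be the index of $\xi_{k-1}$. Only the codes $\beta(0,0)$, $\beta(j+1,0)$, and $\beta(j+1,1)$ can be possible, and the second is certain by R2. Hence $\xi_k$ has index $j+1$.

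Let $k\ge3N$. The preceding $3N$ time units contain the last $2N$ cycles and meet fewer than $2.1N$ cycles, whose indices are distinct. By R3, the code $\beta(j+1,1)$ is certain if one of the two input bits in (\ref{eq:nand}) is $0$, and is not possible otherwise. The bits of the $\xi_k$ therefore obey (\ref{eq:nand}), up to a fixed shift of index. Moreover, $\beta(\xi_k)$ is certain, so (\ref{eq:lower}) and (\ref{eq:upper}) give $\phi_{k+1}\le\phi_k+6\epsilon$.

\emph{Timing errors stay small.} Whenever $\ell_k$ lies in a clean interval, $\phi_k\le\epsilon$. This covers the first $3N$ cycles. By (d), it happens again at least once in every $N^3$ cycles. Thus $\phi_k\le7N^3\epsilon\le\theta/10$, which closes the induction.

By Lemma~\ref{lem:logic}, well before time $\Theta/2$ every new symbol with index divisible by $N$ carries the answer. If the answer is $0$, no delay of R4 is possible, which leaves only $\theta$ and three codes. If the answer is $1$, all delays of R4 are certain. These are the two assertions.
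\end{IEEEproof}

\subsubsection{Reading the answer from the loss rates}
Start the cell in its stationary distribution. The background zone and the rule roads have total arrival rate at most $2\nu\kappa$.

In (A), monitor users therefore make up a fraction $1-O(1/N)$ of all requests. All but a fraction $o(1)$ of them complete their test in the free system in a time between $0.9\theta$ and $1.1\theta$. Such a user arriving at $t$ is never lost if $[t,t+2\theta]$ is calm. By (a) and (c), the user is lost if $t+\theta/2$ is driven.

Divide time into slots of length $\theta$. The number of these users in a slot is Poisson with mean tending to infinity, so its expected absolute deviation is a vanishing fraction of its mean. Fractions of slots thus translate into fractions of users, even for a random set of slots. Lemmas~\ref{lem:prob} and \ref{lem:det} give $P_b+P_d=o(1)$ for answer $0$, and $P_b+P_d\ge0.42/1.46-o(1)>1/4$ for answer $1$.

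In (B), add an outermost Zone 1 with cost $H/2$, arrival rate $N\nu\kappa$, no moves, and handover rate $\kappa^{10}\Theta$. Its load is negligible. Events of the free system occur at mean rate at most $\kappa^5$. With probability $1-o(1)$, Zone 1 is empty at $-2\kappa$ and no other event in $[-2\kappa,\Theta+1]$ occurs during a stay in Zone 1. The other zones then evolve exactly as before.

Zone 1 is occupied for a vanishing fraction of time and receives a fraction $1-O(1/N)$ of all requests. These are blocked with probability $\Pr\{F<H/2\}$. Lemmas~\ref{lem:prob} and \ref{lem:det} give $P_b+P_d=o(1)$ for answer $0$ and $P_b>1/4$ for answer $1$.

So far, the costs in (B) are only weakly decreasing toward the center. Put $A=M\kappa$, replace $c_i$ by $Ac_i+M-i$, and take $K=A\kappa+A-1$. The set of feasible states, and hence the Markov chain, is unchanged. The new cell is concentric, has $\rho\le1+o(1)$, and has a description of polynomial length. This completes the proof of Theorem~\ref{thm:hard}.\hfill$\blacksquare$

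\section{Results on Closed-Form Solutions}
The first result concerns the two-scheme example of \cite{Li}, with QPSK 1/2 and 16-QAM 1/2, for which $c_1=2$ and $c_2=1$. In the setting of Theorem~\ref{thm:formula}, put
\[
A_2=\bar\lambda_1,\quad A_1=\bar\lambda_2+x_2v_{21},\quad U_1=x_2\mu_2+x_1v_{12},\quad U_2=x_1\mu_1 .
\]
Invariance under $\Pi$ is equivalent to the balance of flows between $\{0,\dots,f\}$ and its complement:
\begin{align*}
(U_1+U_2)h(f)+U_2h(f-1)&=(A_1+A_2)h(f+1)+A_2h(f+2),\quad f\ge1,\\
(U_1+U_2+x_2v_{21})h(0)&=A_1h(1)+A_2h(2).
\end{align*}
The polynomial $A_2y^3+(A_1+A_2)y^2-(U_1+U_2)y-U_2$ has the root $z$, because $\psi(z)=1$. It changes sign on $(-1,0)$, so it also has a root $\zeta$ there. Substituting a combination of $z^f$ and $\zeta^f$ into the last equation and using (\ref{eq:traffic}) gives
\begin{equation}
h(f)=z^f-\frac{z\bar a_1v_{12}}{x_2v_{21}+\bar\lambda_1\zeta-x_1\mu_1/\zeta}\,\zeta^f .\label{eq:two}
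\end{equation}
The denominator is nonzero, since otherwise $\zeta^f$ would be a nonzero invariant vector of finite norm, contrary to the contraction property. The same property identifies (\ref{eq:two}) with the limit in Theorem~\ref{thm:formula}. Consequently,
\[
P_b/q_K\to h(0)+(\bar\lambda_1/\bar\lambda)h(1),\qquad P_d/q_K\to x_2v_{21}h(0)/\bar\lambda .
\]
These formulas hold at every fixed user speed and contain no fitted factor.

The second result concerns formulas intended for all loads. The approximation in \cite{Li} assigns an explicit weight $w(\vec s)$ to each feasible state and uses
\begin{equation}
\widehat P_b=\frac{\sum_{\vec s}w(\vec s)\sum_i(\lambda_i/\lambda)\mathbf 1\{c_i>F(\vec s)\}}{\sum_{\vec s}w(\vec s)}.\label{eq:weights}
\end{equation}
The sums have exponentially many terms, so NP-hardness would not exclude the accuracy of such a formula. PSPACE-hardness does.

\begin{corollary}\label{cor}
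Let nonnegative weights $w(\vec s)$, not all zero, be defined for every concentric cell. Suppose that, in time polynomial in the description of the cell, one can decide whether $w(\vec s)=0$ and otherwise compute $\log w(\vec s)$ to within $10^{-3}$. If $|\widehat P_b-P_b|\le0.1$ for all concentric cells with $\rho\le1.01$, then $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.
\end{corollary}

\begin{IEEEproof}
An NP oracle finds the largest computed log-weight. After the weights are rescaled by it and rounded to polynomially many bits, a \#P oracle evaluates (\ref{eq:weights}) to within $0.01$. Comparing the result with $0.13$ decides the problem of Theorem~\ref{thm:hard}(B) with $\delta=0.01$.
\end{IEEEproof}

This is a worst-case statement. It does not conflict with the agreement with simulation reported in \cite{Li} for cells of up to six zones.

\section{Conclusions}
The blocking and dropping rates of a cell with AMC and Markovian mobility have been analyzed on both sides of the critical load. For a fixed model in underload, they are given asymptotically by a one-dimensional formula. For polynomially bounded cells with costs at most $2\sqrt K$, the total loss rate can be estimated in polynomial time up to load $1-K^{-1/5}$, and is PSPACE-hard to estimate once load $1+K^{-1/5}$ is allowed. Mobility causes this threshold, since without it the Kaufman--Roberts recursion is polynomial at every load.

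The hard cells have many zones and very unequal rates. Hardness is not claimed for a fixed number of zones or for homogeneous mobility. Whether concentric cells remain hard when their parameters are also polynomially bounded is left open.

\end{document}
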